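# A Local Graphical Law of Large Numbers and Sample Averaging of Stochastic Programs with Set-Valued Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study sample average approximation of stochastic programs whose equilibrium constraint contains the expected subdifferential of a random function, as it does when the follower has recourse. This function is assumed to be convex and Lipschitz with a deterministic modulus. No smoothness, density or definability condition is imposed on it. We prove that, with $N$ independent samples, the graph of its sample average subdifferential is locally a translate of the true graph, up to a vanishing relative error, at all small scales much larger than $\log N/N$. The estimate is nonasymptotic, distribution-free and uniform on bounded sets. It yields a strong law for coderivatives measured at such scales, and two convergence results under constraint qualifications. First, points that are optimal for the sample problem within a radius much larger than $\log N/N$ accumulate only at M-stationary points, provided that the equilibrium is strongly regular and the upper level constraints involve only the leader's variable. Second, feasible cluster points of stationary points of a gap function penalization are C-stationary if the penalty parameter tends to infinity and is $o(N/\log N)$. An example shows that neither threshold can be improved.

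**Keywords** SMPEC · Stochastic generalized equation · Coderivative · Graphical convergence · M-stationary point · C-stationary point · Sample average approximation

**Mathematics Subject Classifications (2020)** 90C15 · 49J53 · 90C31 · 90C33 · 60F15

## 1 Introduction

We are interested in the following stochastic mathematical program with equilibrium constraints (SMPEC):

$$\begin{aligned}\min_{x,y}\ &\mathbb E[f(x,y,\xi)]\\ \text{s.t. }&(x,y)\in C,\\ &0\in\mathbb E[F(x,y,\xi)]+\mathbb E[\partial_y\psi(x,y,\xi)]+\mathcal N_Y(y).\end{aligned}\tag{1}$$

Here $\xi$ is a random vector, $C\subset\mathbb R^n\times\mathbb R^m$ is closed, and $Y\subset\mathbb R^m$ is nonempty, closed and convex. As functions of $(x,y)$, $f$ is locally Lipschitz, $F$ is continuously differentiable, and $\psi$ is convex and Lipschitz with a modulus $L$ independent of $\xi$.

Two special cases motivate the model. When $\psi=0$, it is the one-stage SMPEC of Xu and Ye [25] with a convex set $Y$. When the follower solves a two-stage stochastic program, $\psi$ is the recourse cost, for instance

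$$\psi(x,y,\xi)=\min_{z\ge0}\{c^Tz:\ Wz=h(\xi)-T_1(\xi)x-T_2(\xi)y\}.$$

This function meets our requirements if the dual feasible set is nonempty and bounded, $T_1$ and $T_2$ are bounded, and $h$ is integrable.

Given an independent and identically distributed sample $\xi^1,\dots,\xi^N$, the sample average approximation (SAA) of the *true* problem (1) is

$$\begin{aligned}\min_{x,y}\ &\frac1N\sum_{k=1}^Nf(x,y,\xi^k)\\ \text{s.t. }&(x,y)\in C,\\ &0\in\frac1N\sum_{k=1}^N\big[F(x,y,\xi^k)+\partial_y\psi(x,y,\xi^k)\big]+\mathcal N_Y(y).\end{aligned}\tag{2}$$

For $\psi=0$, Xu and Ye [25] showed under a constraint qualification that M-stationary points of (2) accumulate at M-stationary points of (1). Their tool is graphical convergence of coderivatives. It is available because the set-valued part of their constraint is not sampled.

Once that part is sampled, the argument and its conclusion both fail. Take $\psi=\max(y-\xi,0)$ with $\xi$ uniform on $[0,1]$. The expected subdifferential is the identity on $[0,1]$, whereas its sample average is a staircase. However large $N$ is, the staircase has only horizontal and vertical pieces, and its corners create local minimizers that are unrelated to the true problem. This effect is familiar for empirical quantiles [15]. Our question is therefore: *at what resolution does a sample carry the differential information in an equilibrium constraint?*

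We briefly review what is known. Graphical laws of large numbers are given in [14, 21], and the stability of set-valued stochastic generalized equations is analyzed in [9]. For weakly convex integrands, Davis and Drusvyatskiy [5] bound the distance between the sampled and true subdifferential graphs by $N^{-1/2}$, up to logarithmic factors. That order is optimal, and such a bound gives no information on smaller balls. Tian and Royset [23] show that uniform convergence of subdifferentials can fail even for convex integrands of two variables. Positive results under additional structure, or after a random tilt, are found in [24] and [1]. These works concern the values of the sampled operator, while stationarity in (1) involves its derivatives. Coderivatives of the expected mapping itself are estimated in [12].

Information below the scale $N^{-1/2}$ is classical in two situations. One is the oscillation of a univariate empirical distribution function [11, 22]. The other is the Bahadur representation of a convex M-estimator whose expected loss is smooth [13]. In (1) the expectation may be nonsmooth, the dimension is arbitrary, and the relevant location is selected by the sample. The contributions of this paper are as follows.

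- We prove a *local* graphical law of large numbers for every convex $L$-Lipschitz integrand (Theorem 4.2). On each ball of radius $t$ in a bounded region, the sampled graph agrees with a translate of the true graph up to a relative error $O\big((\log N/(Nt))^{1/4}\big)$. The translation depends on the ball and may be far larger than its radius. To our knowledge, no result of this kind was available for general convex integrands.

- We deduce that coderivatives of the sample average, measured at a resolution $t_N\gg\log N/N$ with a suitable tolerance, converge graphically to the Mordukhovich coderivative of the expectation (Theorem 4.4).

- We extend the convergence theory of [25] to (1) (Theorem 4.5). Under constraint qualifications, feasible cluster points of a gap function penalty method are C-stationary when the penalty tends to infinity and is $o(N/\log N)$. If $C=X\times\mathbb R^m$ and the equilibrium is strongly regular, points that are optimal for (2) within a radius $r_N\gg\log N/N$ have M-stationary cluster points.

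- We show by a single example with $n=m=1$ that both thresholds are exact (Theorem 5.2).

The proof of the local law uses three ideas from elsewhere. The variance of a nonnegative linearization error is bounded through its mean, as in convex M-estimation [13]. Balls are replaced by sections of a convex function, as in the theory of the Monge–Ampère equation [4]. Finally, the estimate is passed from one scale to the next, as in local laws for random matrices [6].

Section 2 collects the preliminaries, and Section 3 states the optimality conditions. Section 4 contains the local law and the convergence analysis. Section 5 treats complementarity constraints and the sharpness of the thresholds.

## 2 Preliminaries

We write $d=n+m$ and $w=(x,y)$. The two blocks of any $v\in\mathbb R^d$ are $v_x$ and $v_y$. The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathcal B$, and $\delta_A$ is the indicator function of a set $A$. For a real function $h$, let $\operatorname{osc}_Sh=\sup_Sh-\inf_Sh$. Limits of sets are taken in the Painlevé–Kuratowski sense.

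### 2.1 Variational Analysis

Let $\Gamma$ be a closed set. A vector $\nu$ is a proximal normal to $\Gamma$ at $a\in\Gamma$ if $\langle\nu,a'-a\rangle\le\sigma\|a'-a\|^2$ for some $\sigma\ge0$ and all $a'\in\Gamma$. The graph of the limiting normal cone $\mathcal N_\Gamma$ is the closure of the set of these pairs $(a,\nu)$. The limiting and Clarke subdifferentials are denoted by $\partial$ and $\partial^c$; see [18].

**Definition 2.1** Let $\varphi$ be a proper, lower semicontinuous (lsc) convex function on $\mathbb R^d$. Let $\Gamma=\operatorname{gph}\partial\varphi$ and $a\in\Gamma$.

(i) The *coderivative* is $D^*\partial\varphi(a)(u)=\{\zeta:(\zeta,-u)\in\mathcal N_\Gamma(a)\}$.

(ii) The *strict graphical derivative* $D_*\partial\varphi(a)(u)$ consists of all $\zeta$ such that $(u,\zeta)=\lim(a_k-a_k')/t_k$ for some $t_k\downarrow0$ and some $a_k,a_k'\in\Gamma$ tending to $a$.

(iii) The set of *normals at resolution $t>0$ with tolerance $\varepsilon\ge0$* is

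$$\mathcal N_\Gamma^{t,\varepsilon}(a)=\{\nu:\ \langle\nu,a'-a\rangle\le\varepsilon t\ \text{ for all }a'\in\Gamma\cap(a+t\mathcal B)\}.$$

The set in (iii) is convex and contains the origin. The next lemma is a standard approximate Fermat rule.

**Lemma 2.2** *Let $h$ be lsc and finite at $b$, and let $r,\varepsilon>0$. If $h\ge h(b)-\varepsilon r$ on $b+r\mathcal B$, then $\operatorname{dist}(0,\partial h(b'))\le4\varepsilon$ for some $b'\in b+r\mathcal B$.*

*Proof* Minimize $h+2\varepsilon\|\cdot-b\|^2/r$ over the ball. Its values on the boundary exceed $h(b)$, so a minimizer $b'$ is interior and Fermat's rule applies. □

### 2.2 Proximal Mappings and Sections

For $\varphi$ as above and $z\in\mathbb R^d$, put

$$\Phi_z(w)=\varphi(w)+\tfrac12\|w\|^2-\langle z,w\rangle.$$

The minimizer of $\Phi_z$ is the proximal point $p(z)=\operatorname{prox}_\varphi(z)$. If a closed convex set $A$ meets $\operatorname{dom}\varphi$, we write $p_A(z)$ for the minimizer of $\Phi_z$ over $A$.

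Minty's parametrization $\gamma(z)=(p(z),z-p(z))$ maps $\mathbb R^d$ onto $\Gamma$, and

$$\|z-z'\|/\sqrt2\le\|\gamma(z)-\gamma(z')\|\le\|z-z'\|.\tag{3}$$

Let $E_z=\Phi_z-\Phi_z(p(z))$, and define the *section*

$$S(z,s)=\{w:E_z(w)\le s^2\}.$$

By strong convexity, $E_z(w)\ge\frac12\|w-p(z)\|^2$. Hence $S(z,s)\subset p(z)+\sqrt2s\mathcal B$, and its diameter is at most $3s$. Moreover $E_z(p(z+u))\le\langle u,p(z+u)-p(z)\rangle\le\|u\|^2$, so

$$p(z+u)\in S(z,s)\quad\text{whenever }\|u\|\le s.\tag{4}$$

A section can be arbitrarily thin in some directions. We therefore measure a perturbation by its oscillation on the section.

**Lemma 2.3** *Let $S=S(z,s)$, and let $h:\mathbb R^d\to\mathbb R$ be such that $\Phi_z+h$ is convex. Suppose that $w_0\in\mathbb R^d$ and $c\ge0$ satisfy*

$$E_z(w_0)+\operatorname{osc}_Sh+c<s^2.$$

*Then every $w$ with $(\Phi_z+h)(w)\le(\Phi_z+h)(w_0)+c$ belongs to $S$. In particular,*

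$$\operatorname{osc}_{S(z,s)}\langle z-\tilde z,\cdot\rangle+\tilde s^2<s^2\quad\Longrightarrow\quad S(\tilde z,\tilde s)\subset S(z,s).\tag{5}$$

*Proof* Suppose that $w\notin S$. On the segment $[w_0,w]$ the function $E_z$ is finite, convex and lsc, hence continuous. So $E_z(w')=s^2$ at some point $w'$ of the segment. Both $w_0$ and $w'$ lie in $S$, and therefore

$$(\Phi_z+h)(w')-(\Phi_z+h)(w_0)\ge s^2-E_z(w_0)-\operatorname{osc}_Sh>c.$$

By convexity the left side is at most $c$, a contradiction. For (5), take $h=\langle z-\tilde z,\cdot\rangle$, $w_0=p(z)$ and $c=\tilde s^2$. □

### 2.3 Expectations and Sample Averages

The following assumption is in force throughout.

**Assumption 2.4** *The functions $f,F,\psi$ are measurable and integrable in $\xi$ for each $w$, and:*

(a) *$\psi(\cdot,\xi)$ is convex and $L$-Lipschitz on $\mathbb R^d$ for every $\xi$, where $L>0$;*

(b) *$f(\cdot,\xi)$ is locally Lipschitz and $F(\cdot,\xi)$ is continuously differentiable;*

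(c) *on each bounded set, the Lipschitz moduli of $f(\cdot,\xi)$ and $F(\cdot,\xi)$ are dominated by an integrable function of $\xi$.*

We denote the expectations by $\bar f,\bar F,\bar\psi$ and the sample averages by $f^N,F^N,\psi^N$. Set

$$\varphi(w)=\bar\psi(w)+\delta_Y(y),\qquad\varphi^N(w)=\psi^N(w)+\delta_Y(y),$$

$$\mathcal A(w)=\mathbb E[\partial^cf(w,\xi)],\qquad\mathcal A^N(w)=\frac1N\sum_{k=1}^N\partial^cf(w,\xi^k).$$

Expectations of sets are Aumann integrals. From now on $\Gamma,p,p_A,\gamma$ and the sections refer to $\varphi$, while $\Gamma^N,p^N,p_A^N,\gamma^N$ refer to $\varphi^N$.

By the calculus of finite convex functions [17, Theorems 23.8 and 23.9] and the interchange of subdifferentiation and expectation [20, Chapter 7],

$$\partial\varphi(w)=\mathbb E[\partial\psi(w,\xi)]+\{0\}\times\mathcal N_Y(y),\qquad\partial_y\varphi(w)=\{v_y:v\in\partial\varphi(w)\}.\tag{6}$$

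The analogous formulas hold for $\varphi^N$. In particular, every subgradient $v$ of $\varphi$ or $\varphi^N$ satisfies $\|v_x\|\le L$.

We also use the following known laws of large numbers ([20, Chapter 7] and [14, 21]). With probability one (w.p.1):

- $\psi^N\to\bar\psi$, $F^N\to\bar F$ and $\nabla F^N\to\nabla\bar F$ uniformly on bounded sets;
- the mappings $\mathcal A^N$, which contain $\partial f^N$, are bounded on bounded sets uniformly in $N$;
- $\limsup_N\operatorname{gph}\mathcal A^N\subset\operatorname{gph}\mathcal A$.

## 3 Optimality Conditions

### 3.1 First Order Conditions of the True Problem

By (6), a point $w\in C$ is feasible for (1) exactly when the set

$$V(w)=\{v\in\partial\varphi(w):v_y=-\bar F(w)\}$$

is nonempty.

**Definition 3.1** A feasible point $w$ is *M-stationary* if there are $v\in V(w)$, $\eta\in\mathbb R^m$ and $\zeta\in\mathbb R^d$ such that

$$0\in\lambda\mathcal A(w)+\nabla\bar F(w)^T\eta+\zeta+\mathcal N_C(w),\qquad\zeta\in D^*\partial\varphi(w,v)(0,\eta)\tag{7}$$

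holds with $\lambda=1$. The *no nonzero abnormal multiplier constraint qualification* (NNAMCQ) holds at $w$ if, for every $v\in V(w)$, system (7) with $\lambda=0$ forces $(\eta,\zeta)=0$.

Replacing $D^*$ by $D_*$ defines *C-stationarity* and the *C-NNAMCQ*.

For $\psi=0$, M-stationarity is condition (10) of [25]. Section 5 shows that C-stationarity reduces to the usual notion for smooth complementarity constraints. The vector $v_x$ is determined by $w$ if $\bar\psi$ is differentiable or does not depend on $x$. In general it acts as a lower level multiplier, and the definition requires (7) for only one choice of it.

To see where (7) comes from, put

$$\Lambda(b)=(b,\ w,\ \bar F(w)+v_y)\ \text{ for }b=(w,v),\qquad\Omega_q=\Gamma\times C\times\{q\}.$$

Problem (1) minimizes $\bar f(w)$ subject to $\Lambda(b)\in\Omega_0$, and (7) reads

$$0\in\lambda\mathcal A(w)\times\{0\}+\nabla\Lambda(b)^T\mathcal N_{\Omega_0}(\Lambda(b)).\tag{8}$$

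NNAMCQ is the basic constraint qualification of this system. If it holds at $w^*$ and $v^*\in V(w^*)$, then by [18, Example 9.44] there is $K>0$ such that

$$\operatorname{dist}(b,\Lambda^{-1}(\Omega_q))\le K\operatorname{dist}(\Lambda(b),\Omega_q)\quad\text{for all }(b,q)\text{ near }((w^*,v^*),0).\tag{9}$$

One of our results also needs a parametric form of Robinson's strong regularity [16].

**Definition 3.2** The equilibrium is *strongly regular* at a feasible point $(x^*,y^*)$ if there are neighborhoods $U$ of $x^*$, $U'$ of $y^*$ and $O$ of $0$ with the following property. For $x\in U$ and $q\in O$, the inclusion $q\in\bar F(x,y)+\partial_y\varphi(x,y)$ has exactly one solution $y=\sigma(x,q)$ in $U'$, and $\sigma(x,\cdot)$ is Lipschitz on $O$ with a modulus independent of $x$.

This holds, for example, if $\bar F(x,\cdot)$ is monotone and $\bar F(x,\cdot)+\partial_y\varphi(x,\cdot)$ is strongly monotone uniformly in $x$. It is a condition on the true problem only.

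### 3.2 First Order Conditions of the SAA Problem

We consider three solution concepts for (2), each with a resolution parameter. The third comes from penalizing the regularized gap function (see [8, 10], and [2] for recent deterministic results):

$$\min_{w\in C}\ f^N(w)+\rho\,\mathcal G^N(w),\tag{10}$$

$$\mathcal G^N(w)=\max_{y'\in Y}\Big\{\langle F^N(w),y-y'\rangle+\varphi^N(x,y)-\varphi^N(x,y')-\tfrac12\|y-y'\|^2\Big\}.$$

The function $\mathcal G^N$ is nonnegative, and it vanishes exactly at the solutions of the sampled equilibrium constraint.

**Definition 3.3** Let $w=(x,y)\in C$.

(i) $w$ is *$(t,\varepsilon)$-M-stationary* if there are $v\in\partial\varphi^N(w)$ with $v_y=-F^N(w)$, and vectors $\eta,\zeta$, such that

$$0\in\mathcal A^N(w)+\nabla F^N(w)^T\eta+\zeta+\mathcal N_C(w),\qquad(\zeta,-(0,\eta))\in\mathcal N^{t,\varepsilon}_{\Gamma^N}(w,v).$$

(ii) $w$ is an *$r$-local minimizer* if it is feasible for (2) and minimizes $f^N$ among the feasible points in $w+r\mathcal B$.

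(iii) $w$ is *$\rho$-penalty stationary* if there are $y'\in Y$, $v\in\partial\varphi^N(x,y)$ and $v'\in\partial\varphi^N(x,y')$ such that

$$v_y'=y-y'-F^N(w),\qquad0\in\mathcal A^N(w)+\rho\big[\nabla F^N(w)^T(y-y')+v-v'\big]+\mathcal N_C(w).\tag{11}$$

*Remark 3.4* If $C=X\times\mathbb R^m$, every local minimizer of (10) satisfies (11). Indeed,

$$\mathcal G^N(w)=\varphi^N(w)+\langle F^N(w),y\rangle-\tfrac12\|y\|^2-W(x,y-F^N(w)),$$

where $W(x,e)=\min_{y'}\{\varphi^N(x,y')+\frac12\|y'\|^2-\langle e,y'\rangle\}$. The function $W$ is finite and convex-concave, hence locally Lipschitz. Where it is differentiable, its gradient is $(v_x',-y')$, with $y'$ the minimizer and $(v'_x,e-y')\in\partial\varphi^N(x,y')$. Taking limits and convex combinations shows that all its Clarke subgradients have this form. The sum and chain rules then give (11).

## 4 Convergence Analysis

### 4.1 The Local Law

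Fix $R\ge L$ and $\alpha\in(0,1)$, and set

$$\tau=\frac{10^7L}{N}\Big(3d\log\frac{4NR}{L}+\log\frac1\alpha\Big).\tag{12}$$

**Definition 4.1** A pair $(z,z')\in\mathbb R^d\times\mathbb R^d$ is *$t$-matched* if $\|z-z'\|\le\sqrt{L\tau}$ and

$$\sup_{\|u\|\le t}\|p_A^N(z+u)-p_A(z'+u)\|\le t\,(\tau/t)^{1/4}\tag{13}$$

for every closed convex set $A$ that meets $S(z',t)$.

The main case is $A=\mathbb R^d$. Then (13) says that the piece of $\Gamma^N$ of size $t$ around $\gamma^N(z)$ is almost the piece of $\Gamma$ around $\gamma(z')$, translated by $(0,z-z')$. Other sets $A$ will be used to hold $x$ fixed.

**Theorem 4.2** (Local graphical law of large numbers) *Let Assumption 2.4 (a) hold. On an event of probability at least $1-\alpha$, the following statements are true for all $t\in[\tau,L]$.*

(i) *For every $z\in R\mathcal B$ there is $z'$ such that $(z,z')$ is $t$-matched.*

(ii) *For every $z'\in R\mathcal B$ there is $z$ such that $(z,z')$ is $t$-matched.*

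Assertion (i) is the harder one, and it is the one that optimization requires. A concentration inequality at a point $z'$ of the true problem describes the sample near a random point $z'+\Delta(z')$. The shift $\Delta(z')$ may greatly exceed $t$, and we have no modulus of continuity for it. We reach a prescribed $z$ by correcting the shift one scale at a time.

*Proof* Replacing $\psi(w,\xi)$ by $L^{-2}\psi(Lw,\xi)$ and $Y$ by $Y/L$, we may assume that $L=1$. We may also assume that $\tau\le1$. Put

$$\beta=3d\log(4NR)+\log(1/\alpha),\qquad\kappa=\beta/N.$$

Then $\tau=10^7\kappa$ and $\kappa\ge1/N$. Let

$$H=\psi^N-\bar\psi,\qquad H_\Delta=H-\langle\Delta,\cdot\rangle.$$

The function $H$ is 2-Lipschitz. Let $\mathcal S$ be the set of integer powers of 4 in $[10^6\kappa,64]$. It has at most $N$ elements. Let $Z$ be a $(1/N)$-net of $2R\mathcal B$ with at most $(5RN)^d$ points. The proof has four steps.

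**Step 1** *The sampling error is almost affine on the sections attached to $Z$.*

Fix $z_0\in Z$ and put $w_0=p(z_0)$. By (6) there is a measurable selection $g(\xi)\in\partial\psi(w_0,\xi)$ such that $z_0-w_0-\mathbb E[g(\xi)]$ is normal to $\mathbb R^n\times Y$ at $w_0$. Define

$$\Delta(z_0)=\frac1N\sum_{k=1}^Ng(\xi^k)-\mathbb E[g(\xi)],\qquad B(w,\xi)=\psi(w,\xi)-\psi(w_0,\xi)-\langle g(\xi),w-w_0\rangle.$$

Then

$$\frac1N\sum_{k=1}^NB(w,\xi^k)-\mathbb E[B(w,\xi)]=H_{\Delta(z_0)}(w)-H_{\Delta(z_0)}(w_0).\tag{14}$$

Convexity gives $0\le B(w,\xi)\le2\|w-w_0\|$. The choice of $g$ gives

$$\mathbb E[B(w,\xi)]\le\varphi(w)-\varphi(w_0)-\langle z_0-w_0,w-w_0\rangle\le E_{z_0}(w).$$

Let $s\in\mathcal S$, $r=2s$ and $w\in S(z_0,r)$. The variable $B(w,\xi)$ takes values in $[0,3r]$ and has mean at most $r^2$, so its variance is at most $3r^3$. By Bernstein's inequality [3, Chapter 2], the absolute value of (14) is at most $\sqrt{6r^3\kappa}+r\kappa$, except with probability $2e^{-\beta}$.

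Apply this at the points of an $(r/N)$-net of $S(z_0,r)$ with at most $(4N)^d$ elements. Since (14) is 4-Lipschitz in $w$, its absolute value on the whole section is then at most

$$\sqrt{6r^3\kappa}+5r\kappa\le8\sqrt{r^3\kappa}.$$

Also $\mathbb E\|\Delta(z_0)\|\le N^{-1/2}$. The bounded differences inequality [3, Chapter 6] gives $\|\Delta(z_0)\|\le N^{-1/2}+\sqrt{2\kappa}$, except with probability $e^{-\beta}$.

The total exceptional probability is at most

$$(5RN)^d\big(1+2N(4N)^d\big)e^{-\beta}\le(4RN)^{3d}e^{-\beta}=\alpha.$$

Outside the exceptional event we have, for all $z_0\in Z$ and $s\in\mathcal S$,

$$\|\Delta(z_0)\|\le3\sqrt\kappa,\qquad\operatorname{osc}_{S(z_0,2s)}H_{\Delta(z_0)}\le46\sqrt{\kappa s^3}\le s^2/20.\tag{15}$$

The remaining steps are deterministic. Call $(z,z')$ an *$s$-pair* if

$$\|z-z'\|\le3\sqrt\kappa,\qquad\operatorname{osc}_{S(z',s)}H_{z-z'}\le46\sqrt{\kappa s^3}.\tag{16}$$

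**Step 2** *For $s\in\mathcal S$, every $z'\in R\mathcal B$ is the second member of an $s$-pair.*

Choose $z_0\in Z$ within $1/N$ of $z'$. The oscillation of $\langle z_0-z',\cdot\rangle$ on $S(z_0,2s)$ is at most $6s/N\le s^2$. By (5), $S(z',s)\subset S(z_0,2s)$. Hence $z=z'+\Delta(z_0)$ satisfies (16).

**Step 3** *For $s\in\mathcal S$, every $z\in R\mathcal B$ is the first member of an $s$-pair.*

We go through $\mathcal S$ in decreasing order. Suppose that a point $\tilde z$ satisfies

$$\|z-\tilde z\|\le3\sqrt\kappa,\qquad\operatorname{osc}_{S(\tilde z,4s)}H_{z-\tilde z}\le(4s)^2/20.\tag{17}$$

For $s=64$ we can take $\tilde z=z$, because $\operatorname{osc}_{S(z,256)}H\le6\cdot256\le256^2/20$.

Since $3\sqrt\kappa\le1\le R$, there is $z_0\in Z$ within $1/N$ of $\tilde z$. The oscillation of $\langle z_0-\tilde z,\cdot\rangle$ on $S(\tilde z,4s)$ is at most $12s/N\le s^2/20$. By (5),

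$$S_0:=S(z_0,2s)\subset S(\tilde z,4s).$$

Put $z'=z-\Delta(z_0)$. Then

$$\langle z_0-z',\cdot\rangle=\langle z_0-\tilde z,\cdot\rangle+H_{z-\tilde z}-H_{\Delta(z_0)}.$$

Although $z_0-z'$ need not be small compared with $s$, this identity together with (15) and (17) shows that

$$\operatorname{osc}_{S_0}\langle z_0-z',\cdot\rangle\le\frac{s^2}{20}+\frac{16s^2}{20}+\frac{s^2}{20}<s^2.$$

A second use of (5) gives $S(z',s)\subset S_0$. By (15), $(z,z')$ is an $s$-pair. The oscillation in (16) is at most $s^2/20$, so $z'$ can serve as $\tilde z$ in (17) at the next scale $s/4$. This completes the induction.

**Step 4** *From function values to proximal points.*

Given $t\in[\tau,1]$, choose $s\in\mathcal S$ with $4t\le s<16t$. We show that every $s$-pair $(z,z')$ is $t$-matched. Clearly $\|z-z'\|\le\sqrt\tau$.

Let $A$ be closed and convex, let $w_0\in A\cap S(z',t)$, and let $\|u\|\le t$. The points $w_1=p_A(z'+u)$ and $w_2=p_A^N(z+u)$ minimize over $A$ the functions

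$$\Phi_{z'}-\langle u,\cdot\rangle\qquad\text{and}\qquad\Phi_{z'}-\langle u,\cdot\rangle+H_{z-z'},$$

respectively. Both functions are 1-strongly convex, since the second equals $\varphi^N+\frac12\|\cdot\|^2-\langle z+u,\cdot\rangle$.

On $S(z',s)$, either perturbation of $\Phi_{z'}$ has oscillation at most $3st+s^2/20\le4s^2/5$. Also $E_{z'}(w_0)\le s^2/16$. Lemma 2.3 with $c=0$ shows that $w_1,w_2\in S(z',s)$. Adding the quadratic growth inequalities at the two minimizers, we obtain

$$\|w_1-w_2\|^2\le H_{z-z'}(w_1)-H_{z-z'}(w_2)\le46\cdot64\sqrt{\kappa t^3}\le\sqrt{\tau t^3}.$$

This is (13). □

We have not optimized the constant in (12), and we do not claim that the exponent $1/4$ is best possible. Section 5 shows that the order $\log N/N$ is.

*Remark 4.3* The theorem does not extend from subdifferentials to general monotone operators. In $\mathbb R^2$, let $t=N^{-1/2}$, let $\Theta$ be the rotation by $\pi/2$, and let $\xi=\pm1$ with equal probabilities. Consider the operator $w\mapsto\xi\Theta w/t+\mathcal N_{t\mathcal B}(w)$, whose random part has norm at most 1 on its domain.

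For $\|u\|\le t$, the resolvent of the sample average is $(I+\mu\Theta)^{-1}u$, where $\mu=N^{-1/2}\sum_k\xi^k$. The resolvent of the expectation is the projection onto $t\mathcal B$, which is a gradient field. Comparing circulations around the circle $\|u\|=t$ shows that, whatever the translation, the two differ somewhere on it by at least $t|\mu|/(1+\mu^2)$. Since $\mu$ is asymptotically standard normal, the relative error does not vanish even at the scale $N^{-1/2}$.

### 4.2 Graphical Convergence of Coderivatives

Take $R=NL$ and $\alpha=N^{-2}$ in (12), and call the resulting number $\tau_N$. Then $\tau_N=O(\log N/N)$. By the Borel–Cantelli lemma, w.p.1 the conclusions of Theorem 4.2 hold for all large $N$. For the rest of this section we fix a sample path on which this is so and on which the laws of Section 2.3 hold.

A sequence $t_N>0$ is called *admissible* if

$$t_N\to0\qquad\text{and}\qquad Nt_N/\log N\to\infty.$$

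All sequences may depend on the sample path and may be indexed by a subsequence of the integers.

If $(z,z')$ is $t$-matched, then (13) with $A=\mathbb R^d$ gives

$$\sup_{\|u\|\le t}\big\|[\gamma^N(z+u)-\gamma^N(z)]-[\gamma(z'+u)-\gamma(z')]\big\|\le3t(\tau_N/t)^{1/4}.\tag{18}$$

Along an admissible sequence, matched pairs also satisfy $\gamma^N(z)-\gamma(z')\to0$. In particular, limits of points of $\Gamma^N$ lie in $\Gamma$.

**Theorem 4.4** (Strong law for coderivatives) *W.p.1 the following statements hold for every admissible sequence $t_N$ and every positive sequence $\varepsilon_N\to0$.*

(i) $\limsup_N\operatorname{gph}\mathcal N^{t_N,\varepsilon_N}_{\Gamma^N}\subset\operatorname{gph}\mathcal N_\Gamma$.

(ii) *If $t_N+(\log N/(Nt_N))^{1/4}=o(\varepsilon_N)$, then $\lim_N\operatorname{gph}\mathcal N^{t_N,\varepsilon_N}_{\Gamma^N}=\operatorname{gph}\mathcal N_\Gamma$.*

(iii) *If $a_N,a_N'\in\Gamma^N$ tend to $a$ and $(a_N-a_N')/t_N\to(u,\zeta)$, then $\zeta\in D_*\partial\varphi(a)(u)$.*

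*Proof*

Part (i). Let $\nu_N\in\mathcal N^{t_N,\varepsilon_N}_{\Gamma^N}(a_N)$ with $(a_N,\nu_N)\to(a,\nu)$. Write $a_N=\gamma^N(z_N)$, choose a $t_N$-matched pair $(z_N,z_N')$, and put $b_N=\gamma(z_N')$. Then $b_N\to a$.

By (3), every $b\in\Gamma$ within $t_N/2$ of $b_N$ equals $\gamma(z_N'+u)$ with $\|u\|\le t_N$. The point $\gamma^N(z_N+u)$ is then within $t_N$ of $a_N$. Hence (18) gives $\langle\nu_N,b-b_N\rangle\le o(t_N)$, uniformly over these $b$.

Apply Lemma 2.2 to $\delta_\Gamma-\langle\nu_N,\cdot\rangle$. It yields points $b_N'\to a$ of $\Gamma$ with $\operatorname{dist}(\nu_N,\mathcal N_\Gamma(b_N'))\to0$. Thus $\nu\in\mathcal N_\Gamma(a)$.

Part (ii). Inner limits are closed, so it suffices to approximate a proximal normal $\nu$, with constant $\sigma$, at a point $b=\gamma(z')$. Choose a $2t_N$-matched pair $(z_N,z')$ and put $a_N=\gamma^N(z_N)$. Then $a_N\to b$. For $a'\in\Gamma^N$ within $t_N$ of $a_N$, (3) and (18) give

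$$\langle\nu,a'-a_N\rangle\le2\sigma t_N^2+6\|\nu\|t_N(\tau_N/t_N)^{1/4}.$$

For large $N$ the right side is at most $\varepsilon_Nt_N$, so $\nu\in\mathcal N^{t_N,\varepsilon_N}_{\Gamma^N}(a_N)$.

Part (iii). Write $a_N'=\gamma^N(z_N)$ and $a_N=\gamma^N(z_N+u_N)$. By (3), $\|u_N\|\le ct_N$ for some constant $c>0$. Choose a $ct_N$-matched pair $(z_N,z_N')$. The points $\gamma(z_N'+u_N)$ and $\gamma(z_N')$ of $\Gamma$ tend to $a$. By (18), their difference divided by $t_N$ tends to $(u,\zeta)$. □

### 4.3 Convergence of Stationary Points

**Theorem 4.5** *Let Assumption 2.4 hold. W.p.1 the following statements are true for every sequence $w^N$ and each of its cluster points $w^*$.*

(i) *Let $w^N$ be $(t_N,\varepsilon_N)$-M-stationary, where $t_N$ is admissible and $\varepsilon_N\to0$. Then $w^*$ is feasible. If NNAMCQ holds at $w^*$, then $w^*$ is M-stationary.*

(ii) *Let $C=X\times\mathbb R^m$, and let $w^N$ be an $r_N$-local minimizer, where $Nr_N/\log N\to\infty$. Then $w^*$ is feasible. If NNAMCQ and strong regularity hold at $w^*$, then $w^*$ is M-stationary.*

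(iii) *Let $w^N$ be $\rho_N$-penalty stationary, where $\rho_N\to\infty$ and $\rho_N=o(N/\log N)$. If $w^*$ is feasible and C-NNAMCQ holds there, then $w^*$ is C-stationary.*

*Proof* We pass to subsequences without relabeling and assume that $w^N\to w^*$.

In parts (i) and (ii), take $v^N\in\partial\varphi^N(w^N)$ with $v^N_y=-F^N(w^N)$; in part (i), take the vector from Definition 3.3. These vectors are bounded, so we may assume that $(w^N,v^N)\to a^*=(w^*,v^*)\in\Gamma$. Then $v^*\in V(w^*)$, which proves feasibility.

*Part (i).* Multiply the stationarity condition by $\lambda_N=1/\max\{1,\|(\eta_N,\zeta_N)\|\}$. The scaled normal still belongs to $\mathcal N^{t_N,\varepsilon_N}_{\Gamma^N}(w^N,v^N)$. By Theorem 4.4 (i), a subsequential limit satisfies (7) with $(\lambda,\eta,\zeta)\ne0$. NNAMCQ forces $\lambda>0$, and we divide by $\lambda$.

*Part (ii).* Decreasing $r_N$ if necessary, we may assume that $t=r_N$ is admissible. Put $z=w^N+v^N$ and choose a $t$-matched pair $(z,z')$. Define

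$$\Delta=z-z',\qquad b^N=\gamma(z'),\qquad q_N=\bar F(w^N)-F^N(w^N)-\Delta_y.$$

Then $q_N\to0$, and $b^N=(w^N,v^N-\Delta)+o(t)$ tends to $a^*$. Consequently

$$\operatorname{dist}(\Lambda(b^N),\Omega_{q_N})=o(t).\tag{19}$$

We first transfer the optimality of $w^N$ to the true constraint with right-hand side $q_N$, and then derive multipliers.

**Step 1** We claim that

$$f^N(w)\ge f^N(w^N)-o(t)\tag{20}$$

uniformly over all $b=(w,v)\in\Lambda^{-1}(\Omega_{q_N})$ with $\|b-b^N\|\le t/4$.

Fix such a point, with $w=(x,y)$. By (3), $b=\gamma(z'+u)$ with $\|u\|\le t/2$. For $e\in\mathbb R^m$ define

$$\pi(e)=\operatorname{prox}_{\varphi(x,\cdot)}(y+v_y+e),\qquad\pi^N(e)=\operatorname{prox}_{\varphi^N(x,\cdot)}(y+v_y+\Delta_y+e).$$

Note that $\pi(0)=y$ and $y+v_y=z'_y+u_y$. By (4), the set $A=\{x\}\times\mathbb R^m$ meets $S(z',t)$ at $w$. Applying (13) with the increment $(0,u_y+e)$ gives

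$$\|\pi^N(e)-\pi(e)\|=o(t)\quad\text{uniformly for }\|e\|\le t/2.\tag{21}$$

Consider the normal maps

$$\mathcal R(e)=\bar F(x,\pi(e))+y+v_y+e-\pi(e),$$

$$\mathcal R^N(e)=F^N(x,\pi^N(e))+y+v_y+\Delta_y+e-\pi^N(e).$$

If $\mathcal R^N(e)=0$, then $(x,\pi^N(e))$ is feasible for (2). For $\|e\|\le t/2$, the point $(x,\pi(e))$ is within $O(t)$ of $w^N$. Since $\nabla F^N\to\nabla\bar F$ locally uniformly, (21) yields

$$\mathcal R(e)-\mathcal R^N(e)=q_N+o(t).\tag{22}$$

Let $\sigma$ be as in Definition 3.2, and put

$$J(q)=\sigma(x,q)+q-\bar F(x,\sigma(x,q))-y-v_y.$$

Then $\pi(J(q))=\sigma(x,q)$ and $\mathcal R(J(q))=q$. For large $N$, uniqueness gives $\sigma(x,q_N)=y$, so $J(q_N)=0$. The map $J$ is Lipschitz on a fixed neighborhood of $0$, with a modulus independent of $N$ and $b$.

By (22), the continuous map $e\mapsto J(\mathcal R(e)-\mathcal R^N(e))$ sends $(t/2)\mathcal B$ into a ball of radius $o(t)$ about the origin. Brouwer's theorem gives a fixed point $e$ with $\|e\|=o(t)$. Applying $\mathcal R$ to the fixed point equation shows that $\mathcal R^N(e)=0$.

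Thus $(x,\pi^N(e))$ is feasible for (2). It lies within $o(t)$ of $w$, and hence within $r_N$ of $w^N$. The local optimality of $w^N$ and the uniform local Lipschitz continuity of $f^N$ give (20).

**Step 2** Let $K'$ be the constant $K$ of (9) multiplied by a common Lipschitz modulus of the $f^N$ near $w^*$. Put

$$P_N(b)=f^N(w)+K'\operatorname{dist}(\Lambda(b),\Omega_{q_N}).$$

By (9), (19) and the local Lipschitz continuity of $\Lambda$, there is $c>0$ with the following property for large $N$. If $\|b-b^N\|\le ct$, then a point of $\Lambda^{-1}(\Omega_{q_N})$ nearest to $b$ lies within $t/4$ of $b^N$. Applying (20) at that nearest point, we obtain

$$P_N(b)\ge f^N(w^N)-o(t)\ge P_N(b^N)-o(t)\quad\text{for }\|b-b^N\|\le ct.$$

Lemma 2.2 gives points $\tilde b^N\to a^*$ with $\operatorname{dist}(0,\partial P_N(\tilde b^N))\to0$. Write $d_0=\operatorname{dist}(\cdot,\Omega_0)$. The sum and chain rules [18, Chapter 10] give

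$$\partial P_N(b)\subset\mathcal A^N(w)\times\{0\}+K'\nabla\Lambda(b)^T\partial d_0\big(\Lambda(b)-(0,0,q_N)\big).$$

The mapping $\partial d_0$ is bounded and has a closed graph. At points of $\Omega_0$ it is contained in $\mathcal N_{\Omega_0}$ [18, Example 8.53]. Passing to the limit, we obtain (8) at $a^*$ with $\lambda=1$.

*Part (iii).* With the vectors in (11), put

$$a_N=(w^N,v^N),\qquad a_N'=(w_N',v_N'),\qquad w_N'=(x^N,y_N').$$

Both points belong to $\Gamma^N$. The first equation in (11) says that $y_N'$ is the proximal point of $\varphi^N(x^N,\cdot)$ at $y^N-F^N(w^N)$. It is therefore within $L$ of the projection of that vector onto $Y$. Hence $a_N'$ is bounded, and we may assume that it converges to some $((x^*,y'),v^*)\in\Gamma$, with $v_y^*=y^*-y'-\bar F(w^*)$.

Feasibility of $w^*$ and monotonicity of $\partial_y\varphi(x^*,\cdot)$ give

$$0\le\langle v_y^*+\bar F(w^*),y'-y^*\rangle=-\|y'-y^*\|^2.$$

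So $a_N'\to a^*=(w^*,v^*)$ and $v^*\in V(w^*)$.

Set

$$t_N=\max\{1/\rho_N,\|a_N-a_N'\|\},\qquad\lambda_N=\frac1{\rho_Nt_N},\qquad((0,\eta_N),\zeta_N)=\frac{a_N-a_N'}{t_N}.$$

Then $\max\{\lambda_N,\|(\eta_N,\zeta_N)\|\}=1$, so we may assume that $(\lambda_N,\eta_N,\zeta_N)\to(\lambda,\eta,\zeta)\ne0$. Multiplying the inclusion in (11) by $\lambda_N$ and taking limits gives

$$0\in\lambda\mathcal A(w^*)+\nabla\bar F(w^*)^T\eta+\zeta+\mathcal N_C(w^*).$$

It remains to show that $\zeta\in D_*\partial\varphi(a^*)(0,\eta)$, because C-NNAMCQ then forces $\lambda>0$.

If $t_N\to0$, then $t_N$ is admissible since $t_N\ge1/\rho_N$, and Theorem 4.4 (iii) applies.

Otherwise we may assume that $t_N\ge c>0$, in which case $\eta=0$. Fix $\theta\in(0,c]$. Combine the subgradient inequalities of $\varphi^N$ at $a_N$ and $a_N'$ with weights $\theta/t_N$ and $1-\theta/t_N$. The vectors $v^N/t_N$ are bounded, both $w^N$ and $w_N'$ tend to $w^*$, and both function values tend to $\varphi(w^*)$. In the limit,

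$$\varphi(w)\ge\varphi(w^*)+\langle v^*+\theta\zeta,w-w^*\rangle\quad\text{for all }w.$$

Thus $a^*+\theta(0,\zeta)\in\Gamma$ for all small $\theta>0$, and $\zeta\in D_*\partial\varphi(a^*)(0,0)$. □

*Remark 4.6* Feasibility in part (iii) is automatic if $C=X\times\mathbb R^m$ and $\nabla_y\bar F(w^*)$ is positive definite. Positive semidefiniteness suffices if $\bar\psi(x^*,\cdot)$ is strictly convex on $Y$. To see this, divide the $y$-component of the inclusion in (11) by $\rho_N$ and pass to a subsequential limit. This gives

$$\nabla_y\bar F(w^*)^T(y^*-y')+v_y-v_y'=0,$$

where $v_y\in\partial_y\varphi(w^*)$ and $v_y'\in\partial_y\varphi(x^*,y')$. Taking the inner product with $y^*-y'$ forces $y'=y^*$, and then $v_y'=-\bar F(w^*)$.

## 5 Complementarity Case

Let $Y=\mathbb R^m_+$, and suppose that $\bar\psi$ is twice continuously differentiable near a feasible point $w$. The true constraint is then locally

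$$0\le y\perp\tilde F(w)\ge0,\qquad\tilde F=\bar F+\nabla_y\bar\psi,$$

although the sampled constraint may remain set-valued.

The change of variables $(w,v)\mapsto(w,v-\nabla\bar\psi(w))$ shows that

$$D\partial\varphi(w,v)(0,\eta)=\nabla^2\bar\psi(w)(0,\eta)+\{0\}\times D\mathcal N_Y(y,-\tilde F(w))(\eta)$$

for both $D=D^*$ and $D=D_*$. Definition 3.1 therefore becomes

$$0\in\mathcal A(w)+\nabla\tilde F(w)^T\eta+(0,\tilde\zeta)+\mathcal N_C(w),$$

with $\tilde\zeta_i=0$ if $y_i>0$ and $\eta_i=0$ if $\tilde F_i(w)>0$.

At the remaining indices, the coderivative requires that either $\tilde\zeta_i\eta_i=0$ or both numbers be negative [25, Proposition 2.3]. The strict derivative requires that $(\eta_i,\tilde\zeta_i)$ be a difference of two points of the cone $\operatorname{gph}\mathcal N_{\mathbb R_+}$, which means that $\tilde\zeta_i\eta_i\ge0$. These are the usual M- and C-stationarity conditions [19, 25].

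The thresholds of Theorem 4.5 cannot be improved even in this smooth case. Let $\xi$ be uniform on $[0,1]$, and consider

$$\begin{aligned}\min_{x,y}\ &y-x+\tfrac12(x-\tfrac12)^2\\ \text{s.t. }&x\in[\tfrac14,\tfrac34],\\ &0\in-x+\mathbb E[\partial_y\max(y-\xi,0)]+\mathcal N_{\mathbb R_+}(y).\end{aligned}\tag{23}$$

The follower is a newsvendor who earns $x$ per unit ordered and pays 1 per unsold unit.

Here $\bar\psi=y^2/2$ for $y\in[0,1]$, so the feasible points are those with $y=x$. Strong regularity, NNAMCQ and C-NNAMCQ hold at each of them. Both stationarity conditions reduce to $0\in x-\frac12+\mathcal N_{[1/4,3/4]}(x)$. Hence $(\frac12,\frac12)$ is the only stationary point.

Let $\xi_{(1)}<\dots<\xi_{(N)}$ be the order statistics, and let $Q^N(x)$ be the set of sampled equilibria for $x\in(0,1)$. Then

$$Q^N(x)=\{\xi_{(k)}\}\ \text{ if }\tfrac{k-1}N<x<\tfrac kN,\qquad Q^N(\tfrac kN)=[\xi_{(k)},\xi_{(k+1)}].$$

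The next lemma says that, somewhere, this staircase has a kink at the scale $\log N/N$. Its proof follows the block argument of Erdős and Rényi [7] and is postponed to the Appendix.

**Lemma 5.1** *Let $c>0$ and $r=\lceil c\log N\rceil/N$. There is $\theta\in(0,1/20)$ with the following property. W.p.1, for all large $N$ there are $x_N\in[\frac12+\theta,\frac12+2\theta]$ and $y_N\in Q^N(x_N)$ such that*

$$\big|\,y-y_N-u-4\theta|u|\,\big|\le\theta r/2\quad\text{for all }|u|\le2r\text{ and }y\in Q^N(x_N+u).\tag{24}$$

**Theorem 5.2** *Consider problem (23), and let $r_N,\rho_N>0$ be deterministic sequences.*

(i) *If $Nr_N/\log N$ does not tend to infinity, then w.p.1 some subsequence of $r_N$-local minimizers converges to a feasible point that is neither M- nor C-stationary.*

(ii) *If $\rho_N$ is not $o(N/\log N)$, the same conclusion holds for $\rho_N$-penalty stationary points.*

*Proof* Choose $c>0$ and a subsequence along which $r_N\le c\log N/N$ in case (i), or $1/\rho_N\le c\log N/N$ in case (ii). Take $r,\theta,x_N,y_N$ from Lemma 5.1. By the Glivenko–Cantelli theorem, every cluster point of $(x_N,y_N)$ has the form $(x,x)$ with $x\in[\frac12+\theta,\frac12+2\theta]$. It is therefore feasible and not stationary. It suffices to find points of the required kind within $o(1)$ of $(x_N,y_N)$.

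Part (i). For $|u|\le2r$ and $y\in Q^N(x_N+u)$, (24) gives

$$f(x_N+u,y)-f(x_N,y_N)\ge4\theta|u|-\theta r/2+(x_N-\tfrac12)u\ge2\theta|u|-\theta r/2.$$

The right side is positive when $|u|\ge r$. A minimizer of $f$ over the compact set of sampled feasible points with $|x-x_N|\le2r$ therefore has $|x-x_N|<r$. It is an $r$-local minimizer, and hence an $r_N$-local minimizer.

Part (ii). Put $t=1/\rho_N\le r$. For $x\in(\frac14,\frac34)$ and $v_y,v_y'\in(0,1)$, system (11) reads

$$y\in Q^N(v_y),\quad y'\in Q^N(v_y'),\quad v_y'=v_y+t,\quad x=v_y'+y'-y,\quad y'-y=t(\tfrac32-x).$$

Eliminating $x$, we need a number $s=v_y$ near $x_N$ such that

$$0\in\Psi(s):=\frac{Q^N(s+t)-Q^N(s)}t-\frac{3/2-s-t}{1+t}.$$

For $|s-x_N|\le2r$ and large $N$, the last fraction lies in $(1-3\theta,1)$.

Choose an integer $j$ with $r\le jt\le2r$. For $|i|\le j$ choose a point of $Q^N(x_N+it)$, taking $y_N$ for $i=0$. By (24), the first $j$ successive difference quotients of these points have average less than $1-3\theta$, and the last $j$ have average greater than 1. So $\Psi$ takes both a negative and a positive value on $[x_N-2r,x_N+2r]$.

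The mapping $\Psi$ is upper semicontinuous, and its values are nonempty compact intervals. The image of an interval under it is therefore connected, so $0\in\Psi(s)$ for some such $s$. The resulting solution of (11) is within $O(r)$ of $(x_N,y_N)$. □

The proofs of Theorems 4.4 (i), (iii) and 4.5 use the lower bound on the scale only through $\tau_N/t_N\to0$. Theorem 5.2 therefore also shows that, in the almost sure form of the local law, $\tau_N$ cannot be replaced by any sequence of order $o(\log N/N)$.

## Appendix

**Proof of Lemma 5.1**

Put $\ell=\lceil c\log N\rceil$, and choose $\theta\in(0,1/20)$ so small that $(1-16\theta^2)^{6c}\ge e^{-1/2}$.

For each $N$, the order statistics have the joint law of $(T_k/T_{N+1})_{k\le N}$, where $T_k$ is the $k$th partial sum of independent standard exponential variables. For $k/N\in[\frac12+\theta,\frac12+2\theta]$, let $B_k$ be the event that

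$$\big|\,T_{k+j}-T_k-j-4\theta|j|\,\big|\le\theta\ell/4\quad\text{for all }|j|\le3\ell.$$

This event depends on $6\ell$ consecutive exponential variables.

Let $\tilde P$ be the law under which these variables are independent and exponential, the first $3\ell$ with mean $1-4\theta$ and the last $3\ell$ with mean $1+4\theta$. Kolmogorov's maximal inequality gives $\tilde P(B_k)\to1$. A direct calculation gives

$$\mathbb E\big[(d\tilde P/dP)^2\big]=(1-16\theta^2)^{-6\ell}\le2\sqrt N.$$

By the Cauchy–Schwarz inequality, $P(B_k)\ge1/(4\sqrt N)$ for large $N$.

At least $\theta N/(7\ell)$ of the events $B_k$ depend on disjoint sets of variables. The probability that none of them occurs is at most $\exp(-\theta\sqrt N/(28\ell))$. The probability that $|N/T_{N+1}-1|>\theta/20$ is exponentially small in $N$. Both bounds are summable.

Suppose that $B_k$ occurs and $|N/T_{N+1}-1|\le\theta/20$. Since $|T_{k+j}-T_k|\le4\ell$ for $|j|\le3\ell$, we obtain

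$$\Big|\xi_{(k+j)}-\xi_{(k)}-\frac{j+4\theta|j|}N\Big|\le\frac{\theta r}4+\frac{\theta r}5\quad\text{for all }|j|\le3\ell.$$

This is a property of the order statistics alone. By the Borel–Cantelli lemma, w.p.1 it holds for some such $k$ whenever $N$ is large.

Put $x_N=k/N$ and $y_N=\xi_{(k)}$. Every $y\in Q^N(x_N+u)$ lies between order statistics $\xi_{(k+j)}$ with $|j-Nu|\le1$. The additional error is $O(1/N)=o(r)$, and (24) follows. □

## References

1. Areces, F., Duchi, J.C., Sommers, M.: Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798 (2026)
2. Bai, X., Zeng, S., Zhang, J.: Limiting stationarity of regularized gap-function reformulations for bilevel optimization with unbounded multipliers. arXiv:2607.17772 (2026)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
4. Caffarelli, L.A., Gutiérrez, C.E.: Real analysis related to the Monge–Ampère equation. Trans. Am. Math. Soc. **348**, 1075–1092 (1996)
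5. Davis, D., Drusvyatskiy, D.: Graphical convergence of subgradients in nonconvex optimization and learning. Math. Oper. Res. **47**, 209–231 (2022)
6. Erdős, L., Schlein, B., Yau, H.-T.: Local semicircle law and complete delocalization for Wigner random matrices. Commun. Math. Phys. **287**, 641–655 (2009)
7. Erdős, P., Rényi, A.: On a new law of large numbers. J. Anal. Math. **23**, 103–111 (1970)
8. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
9. Liu, Y., Römisch, W., Xu, H.: Quantitative stability analysis of stochastic generalized equations. SIAM J. Optim. **24**, 467–497 (2014)
10. Marcotte, P., Zhu, D.L.: Exact and inexact penalty methods for the generalized bilevel programming problem. Math. Program. **74**, 141–157 (1996)
11. Mason, D.M., Shorack, G.R., Wellner, J.A.: Strong limit theorems for oscillation moduli of the uniform empirical process. Z. Wahrsch. Verw. Gebiete **65**, 83–97 (1983)
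12. Mordukhovich, B.S., Pérez-Aros, P.: Generalized Leibniz rules and Lipschitzian stability for expected-integral mappings. SIAM J. Optim. **31**, 3212–3246 (2021)
13. Niemiro, W.: Asymptotics for M-estimators defined by convex minimization. Ann. Stat. **20**, 1514–1533 (1992)
14. Norkin, V.I., Wets, R.J.-B.: On a strong graphical law of large numbers for random semicontinuous mappings. Vestnik St. Petersburg Univ., Ser. 10, no. 3, 102–111 (2013)
15. Peña-Ordieres, A., Luedtke, J.R., Wächter, A.: Solving chance-constrained problems via a smooth sample-based nonlinear approximation. SIAM J. Optim. **30**, 2221–2250 (2020)
16. Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. **5**, 43–62 (1980)
17. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)
19. Scheel, H., Scholtes, S.: Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math. Oper. Res. **25**, 1–22 (2000)
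20. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming: Modeling and Theory. SIAM (2009)
21. Shapiro, A., Xu, H.: Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions. J. Math. Anal. Appl. **325**, 1390–1399 (2007)
22. Stute, W.: The oscillation behavior of empirical processes. Ann. Probab. **10**, 86–107 (1982)
23. Tian, L., Royset, J.O.: Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568 (2025)
24. Tian, L., Royset, J.O.: Lipschitzian SLLNs for random functions. arXiv:2607.20411 (2026)
25. Xu, H., Ye, J.J.: Approximating stationary points of stochastic mathematical programs with equilibrium constraints via sample averaging. Set-Valued Var. Anal. **19**, 283–309 (2011)
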